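\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Maj}{\operatorname{Maj}}

\title[Functional currents, displacement and genus]{Functional currents under large deformations: sharp control by displacement, area and genus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Charon and Trouv\'e bounded the kernel distance between a functional shape and its image under a small deformation by the $C^1$ norm of the velocity field. We show that for curves and surfaces carrying a continuous signal, the derivative and the smallness assumption can both be removed, and that the constant remains universal. For a closed surface of genus $g$ with a Lipschitz signal, in any codimension, a deformation that moves points by at most $\eps$ changes the functional current by $O(\eps A+g\eps^3)$, where $A$ is the sum of the initial and final areas. A version for measurable signals contains the original estimate. The proof rests on a quasimorphism that measures the area enclosed by a plane loop and ignores small scales.

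We also determine the exact order of the worst case for constant signals in every dimension $d$. It is $\min(\eps A,A^2)$ for curves and $\min(\eps A+g\eps^3,A^{3/2})$ for surfaces. For $d\ge3$ it is $A^{1+1/d}$ for every $\eps>0$, even among embedded spheres, so the theorem has no analogue in higher dimensions.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A curve or a surface that carries a signal, such as a cortical surface with its thickness map, is called a \emph{functional shape}. Extending the use of currents in shape matching \cite{VG}, Charon and Trouv\'e \cite{CT} represented these objects by \emph{functional currents} and compared them in the dual of a reproducing kernel Hilbert space (RKHS). Their main control result \cite[Proposition 4]{CT} says that a deformation close to the identity changes the functional current by at most a constant times the volume of the shape times the $C^1$ size of the deformation. The constant is \emph{universal}: it depends neither on the curvature of the shape nor on how closely its sheets approach each other.

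The framework has since grown in several directions. Continuity estimates and a variation formula for functional varifolds are in \cite{CCT}. Signals of Sobolev class and of bounded variation are studied in \cite{CCT2,NCT}, and the topology induced by kernel metrics on varifolds in \cite{HC}. For plane curves, Benn et al.\ \cite{Benn} prove H\"older continuity of $H^{-s}$ currents with respect to the Lipschitz norm of the parametrization. These continuity results for deformations all involve derivatives. Yet currents are valued for their insensitivity to noise, and noise is typically small in amplitude and large in slope. The closest result without derivatives that we know is qualitative and much older. Federer \cite{Fed61} showed that if maps of a fixed surface converge uniformly and have bounded areas, then their currents converge. In dimension $d\ge3$ he assumed in addition that the image of the limit has zero $(d+1)$-dimensional measure; see also \cite{Gar}.

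The aim of this paper is to find out when the $C^1$ size of the deformation can be replaced by its maximal displacement $\eps$ \emph{without losing the universal constant}. For a closed surface $X$ of genus $g$ and an $L$-Lipschitz signal $f$, our answer is
\[
\|C_{(X,f)}-C_{(\phi(X),f\circ\phi^{-1})}\|_{W'}\le\gamma\,(1+L)\Big(\eps\Vol(X)+\eps\Vol(\phi(X))+g\eps^3\Big).
\]
To our knowledge this is new even for constant signals, that is, for ordinary currents.

Section \ref{sec:review} recalls the setting and explains why homotopy arguments do not give this bound. Section \ref{sec:area} constructs the tool that replaces them, a \emph{coarse signed area} of plane loops. In section \ref{sec:control} we deduce an inequality for Jacobians and then the main result, Theorem \ref{th:main}, which also allows boundaries and less regular signals. Corollary \ref{cor:flow} extends it to all measurable signals and contains the estimate of \cite{CT}. Section \ref{sec:examples} proves Theorem \ref{th:sharp}: the term $g\eps^3$ is needed, the bound has the right order, and from dimension three on it fails even for spheres. Ivanov \cite{Iv} found a similar contrast between surfaces of bounded genus and higher-dimensional spheres for the semicontinuity of Riemannian volume.

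\section{Functional currents and their deformations}
\label{sec:review}

\subsection{A short review}
Let $E=\R^n$ and let $M$ be a connected Riemannian manifold with distance $d_M$. A functional shape $(X,f)$ consists of a smooth oriented $d$-dimensional submanifold $X\subset E$ of finite volume and a measurable signal $f:X\to M$. Its functional current acts on $\omega\in C_0(E\times M,\Lambda^dE^*)$ by
\[
C_{(X,f)}(\omega)=\int_X\omega_{(x,f(x))}(\xi(x))\,d\sigma(x),
\]
where $\xi$ is the unit tangent $d$-vector and $\sigma$ is the volume measure. A manifold is \emph{closed} if it is compact without boundary. The genus of a compact surface is the sum of the genera of its components.

We keep the assumptions of \cite[Proposition 4]{CT}. The space $W$ is the RKHS of a product kernel $K_E\otimes K_M$, and the spaces of the two factors embed continuously in $C^1_0(E,\Lambda^dE^*)$ and $C^1_0(M,\R)$. The evaluation functionals of each factor are then bounded and depend on the point in a Lipschitz way. Hence there is $\kappa$ such that every $\omega$ with $\|\omega\|_W\le1$ satisfies
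\begin{equation}
\label{eq:H}
|\omega_{(x,m)}|\le\kappa,\qquad
|\omega_{(x,m)}-\omega_{(x',m')}|\le\kappa\big(|x-x'|+d_M(m,m')\big).
\end{equation}
Our upper bounds use nothing else about $W$. The letter $\gamma$ denotes constants that depend only on $n$ and $\kappa$.

Let $\phi$ and $\psi$ be the time-one flows of smooth time-dependent vector fields $u$ on $E$ and $v$ on $M$. Write $\|u\|_{\chi^j}=\int_0^1\|u(t,\cdot)\|_{C^j}\,dt$, so that $|\phi(x)-x|\le\|u\|_{\chi^0}$ and $d_M(\psi(m),m)\le\|v\|_{\chi^0}$. The estimate of Charon and Trouv\'e is
\begin{equation}
\label{eq:CT}
\|C_{(X,f)}-C_{(\phi(X),\psi\circ f\circ\phi^{-1})}\|_{W'}\le\gamma\Vol(X)\big(\|u\|_{\chi^1}+\|v\|_{\chi^0}\big),
\end{equation}
for $\|u\|_{\chi^1}$ and $\|v\|_{\chi^0}$ small enough.

\subsection{The limits of homotopy arguments}
There are two natural ways to try to remove the derivative from \eqref{eq:CT}. Both apply Stokes' formula to a homotopy from $X$ to $\phi(X)$.

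The first follows the flow. It gives a bound in terms of the volumes of all the intermediate shapes $\phi_t(X)$, and these can be far larger than the volumes of $X$ and $\phi(X)$.

The second follows straight lines, which amounts to integrating by parts. For curves this works. If $p,q,h,k$ are real Lipschitz functions on a compact oriented curve $\Sigma$, with $|p-q|\le\eps$, $|h-k|\le\delta$ and $|h|\le\beta$, then $h\,dp-k\,dq=(h-k)\,dq+h\,d(p-q)$ gives the classical bound
\begin{equation}
\label{eq:curve}
\Big|\int_\Sigma h\,dp-\int_\Sigma k\,dq\Big|\le\delta\int_\Sigma|dq|+\eps\int_\Sigma|dh|+\eps\beta\,\#\partial\Sigma .
\end{equation}
On a surface the same computation produces mixed terms $d\phi_i\wedge dx_j$. They can be bounded by norms of the full gradient of $\phi$, as in the Jacobian estimates of Brezis and Nguyen \cite{BN}, but not by areas. For instance, the shear $\phi(x)=(x_1+\eps\sin Nx_2,x_2)$ preserves area, while $\int_{[0,1]^2}|d\phi_1\wedge dx_1|$ is of order $\eps N$. In fact, by Theorem \ref{th:sharp}, any proof for surfaces has to take their topology into account.

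\section{Definition and properties of a coarse signed area}
\label{sec:area}

A Lipschitz loop $c$ in $\R^2$ has a length $\ell(c)$ and a signed area $\mathcal A(c)=\frac12\oint\det(c,\dot c)$. For two such loops on the same parameter circle, integration by parts gives $\mathcal A(c)-\mathcal A(e)=\frac12\oint\det(c-e,\dot c+\dot e)$. Therefore
\begin{equation}
\label{eq:area}
|\mathcal A(c)-\mathcal A(e)|\le\tfrac12\|c-e\|_\infty\big(\ell(c)+\ell(e)\big).
\end{equation}
Both lengths are needed, because $e$ may gain area by running many times around a tiny circle. We shall know only one of the two lengths, so we need a notion of area that ignores tiny circles and is still almost additive.

\subsection{Construction}
Let $P$ be a translate of $\Z^2$ and let $\Gamma$ be the square grid whose cells are centred at the points of $P$. Radial projection in each cell is a deformation retraction of $\R^2\setminus P$ onto $\Gamma$, and it moves points by less than $1$. Put $\alpha(x,y)=\frac12\det(x,y)$.

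An \emph{edge path} is a sequence $w=(z_0,\dots,z_N)$ of successively adjacent vertices of $\Gamma$, and $w^{-1}$ is the reversed path. Every continuous path in $\Gamma$ between two vertices is homotopic, with fixed ends, to a unique edge path without backtracking, its \emph{reduction}. The reduction visits only vertices of the original path, as one sees in the universal cover of $\Gamma$, which is a tree.

The next definition borrows from Epstein and Fujiwara \cite{EF} the idea of building a quasimorphism by minimizing a cost that depends on the direction of travel.

\begin{de}
A subdivision $0=i_0<\dots<i_r=N$ of an edge path $w$ is admissible if each piece $\{z_i:i_{j-1}\le i\le i_j\}$ has diameter at most $7$. Its cost is
\[
\sum_{j=1}^r\big(25+\alpha(z_{i_{j-1}},z_{i_j})\big).
\]
Let $\Psi(w)$ be the least cost of an admissible subdivision, with $\Psi(w)=0$ if $N=0$. For a path $c$ in $\Gamma$ between vertices, with reduction $w$, set $\rho_0(c)=\frac12\big(\Psi(w)-\Psi(w^{-1})\big)$. If $c$ is a loop, its \emph{coarse signed area} is
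\[
\rho(c)=\lim_{j\to\infty}\rho_0(c^j)/j .
\]
\end{de}

\begin{prop}
\label{prop:rho}
The limit exists and defines a function on free homotopy classes of loops in $\R^2\setminus P$ with the following properties.
\begin{enumerate}
\item[(i)] $\rho(c^j)=j\rho(c)$ for $j\in\Z$, and $|\rho(c_1c_2)-\rho(c_1)-\rho(c_2)|\le300$ for loops with a common base point.
\item[(ii)] If $c$ is a Lipschitz loop in $\R^2$ and $e$ is a continuous loop in $\R^2\setminus P$ with $\|c-e\|_\infty\le1$, then
\[
|\rho(e)-\mathcal A(c)|\le90\,\ell(c).
\]
\end{enumerate}
In particular, $\rho$ vanishes on loops contained in a disc of radius $1$.
\end{prop}

\begin{proof}
Splitting an admissible piece from $x$ to $z$ at an intermediate vertex $y$ changes the cost by $25+\alpha(x,y)+\alpha(y,z)-\alpha(x,z)$. This is $25$ plus the signed area of a triangle with sides at most $7$, so it lies in $[0,50]$. Two facts follow. First, for any concatenation of edge paths,
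\begin{equation}
\label{eq:Psi}
0\le\Psi(w_1)+\Psi(w_2)-\Psi(w_1w_2)\le50 .
\end{equation}
Second, for a nontrivial edge path of diameter at most $7$, the subdivision with one piece is optimal. Hence
\begin{equation}
\label{eq:small}
\rho_0(c)=\alpha(x,y)\quad\text{if $c$ goes from $x$ to $y$ and has diameter at most $7$.}
\end{equation}

Clearly $\rho_0(c^{-1})=-\rho_0(c)$. If $c_1$ ends where $c_2$ begins, the reductions of $c_1$, $c_2$ and $c_1c_2$ have the form $as$, $s^{-1}b$ and $ab$. By \eqref{eq:Psi}, $\rho_0$ is additive up to an error of $25$ on each of these three products. The contributions of $s$ and $s^{-1}$ cancel, so
\begin{equation}
\label{eq:qm}
|\rho_0(c_1c_2)-\rho_0(c_1)-\rho_0(c_2)|\le75 .
\end{equation}
By \eqref{eq:qm} and Fekete's lemma, the limit $\rho(c)$ exists and $|\rho(c)-\rho_0(c)|\le75$. This gives (i). Moreover $|\rho_0(sc^js^{-1})-\rho_0(c^j)|\le150$ for every path $s$ ending at the base point of $c$. So $\rho(c)$ depends only on the free homotopy class of $c$, and the retraction extends $\rho$ to loops in $\R^2\setminus P$.

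For (ii), replace $e$ by its retraction onto $\Gamma$, so that $\|c-e\|_\infty\le2$. Choose parameters $t_1,\dots,t_N=t_0$, with $N\le\ell(c)+1$, that cut $c$ into arcs of length at most $1$. Join $e(t_j)$ along its edge to a vertex $z_j$ at distance at most $\frac12$. Then $e$ is freely homotopic to a product $e_1\cdots e_N$, where $e_j$ goes from $z_{j-1}$ to $z_j$ and stays within $\frac72$ of $c(t_j)$. Let $\hat c$ be the polygon that is affine on each $[t_{j-1},t_j]$ and satisfies $\hat c(t_j)=z_j$. Since $\mathcal A(\hat c)=\sum_j\alpha(z_{j-1},z_j)$, equations \eqref{eq:small} and \eqref{eq:qm} give $|\rho(e)-\mathcal A(\hat c)|\le75N$. Also $\|\hat c-c\|_\infty\le\frac72$ and $\ell(\hat c)\le7N$. By \eqref{eq:area},
\[
|\rho(e)-\mathcal A(c)|\le75N+\tfrac74\big(\ell(c)+7N\big)\le90\big(\ell(c)+1\big).
\]
Apply this to $c^j$ and $e^j$, divide by $j$ and let $j\to\infty$ to obtain (ii). The last assertion is the case where $c$ is constant.
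\end{proof}

\subsection{Boundaries of subsurfaces}
Let $S$ be a compact oriented surface and $q:\partial S\to\R^2\setminus P$ a continuous map. We write $\rho(q,\partial S)$ for the sum of $\rho(q\circ c)$ over the oriented boundary circles $c$ of $S$. The next proposition is where the genus enters. It is a form of the standard bound for quasimorphisms in terms of the Euler characteristic \cite{Bav,Cal}. What matters for us is that the bound does not depend on the number of components of $\partial S$.

\begin{prop}
\label{prop:sub}
Let $\Sigma$ be a closed oriented surface of genus $g$, and let $q:\Sigma\to\R^2$ be a continuous map such that $q^{-1}(P)$ has $N<\infty$ points. If $S\subset\Sigma$ is a compact subsurface whose smooth boundary avoids $q^{-1}(P)$, then
\[
|\rho(q,\partial S)|\le300\,(2g+N).
\]
\end{prop}

\begin{proof}
Remove disjoint open discs around the points of $q^{-1}(P)$. Take them so small that their closures avoid $\partial S$ and have images of diameter at most $1$. The remaining surface $\Sigma_0$ is mapped into $\R^2\setminus P$, and $\rho$ vanishes on the images of its boundary circles.

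Suppose that a circle of $\partial S$ bounds a disc in $\Sigma_0$, and take an innermost such disc. Its interior is either contained in $S$ or disjoint from $S$. Removing the disc from $S$, or adding it to $S$, deletes one circle of $\partial S$. The image of that circle is null-homotopic in $\R^2\setminus P$, so $\rho(q,\partial S)$ does not change. We may therefore assume that no circle of $\partial S$ bounds a disc in $\Sigma_0$.

Cut $\Sigma_0$ along $\partial S$. For each connected piece $T$, put $\chi^-(T)=\max(0,-\chi(T))$. If a component of $\Sigma_0$ is actually cut, then none of its pieces is a disc or a sphere, so all of them have $\chi\le0$. Additivity of the Euler characteristic thus gives $\sum_T\chi^-(T)\le2g+N$.

We claim that $|\rho(q,\partial T)|\le300\chi^-(T)$. If $T$ is closed, a disc or an annulus, the left side is zero. Otherwise $T$ can be cut into $\chi^-(T)$ pairs of pants. The boundary of each is freely homotopic to three loops of the form $a$, $b$, $(ab)^{-1}$, and contributes at most $300$ by Proposition \ref{prop:rho}(i). The new circles appear twice with opposite orientations and cancel. This proves the claim, and we conclude by summing over the pieces contained in $S$.
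\end{proof}

\section{Control of the RKHS norm by the displacement}
\label{sec:control}

\subsection{An inequality for Jacobians on surfaces}
We now prove the two-dimensional counterpart of \eqref{eq:curve}. For a map $p=(p_1,p_2)$ and a function $h$ on a surface, put $Jp=dp_1\wedge dp_2$, and let $|dh\wedge dp|$ be the Euclidean norm of $(dh\wedge dp_1,dh\wedge dp_2)$. The densities $|Jp|$ and $|dh\wedge dp|$ can be integrated without choosing a metric.

\begin{prop}
\label{prop:jac}
There is an absolute constant $C$ with the following property. Let $\Sigma$ be a compact oriented surface of genus $g$. Let $p,q:\Sigma\to\R^2$ and $h,k:\Sigma\to[-\beta,\beta]$ be Lipschitz, with $|p-q|\le\eps$ and $|h-k|\le\delta$, where $\beta,\eps,\delta>0$. Then
\begin{equation}
\label{eq:jac}
\begin{split}
\Big|\int_\Sigma h\,Jp-\int_\Sigma k\,Jq\Big|\le C\Big(&\delta\int_\Sigma|Jq|+\eps\int_\Sigma\big(|dh\wedge dp|+|dk\wedge dq|\big)\\
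&+g\eps^2\delta+\eps\beta\big(\ell(p|_{\partial\Sigma})+\ell(q|_{\partial\Sigma})\big)\Big).
\end{split}
\end{equation}
\end{prop}

\begin{proof}
We treat closed surfaces here. Appendix \ref{app} reduces the general case to this one. Lipschitz maps can be approximated by smooth maps uniformly and in $W^{1,2}$, and all the integrals in \eqref{eq:jac} then converge. So we may assume that the four maps are smooth. Dividing $p,q$ by $\eps$ and $h,k$ by $\delta$, we may also assume $\eps=\delta=1$.

By the area formula, the mean of $\#q^{-1}(a+\Z^2)$ over $a\in[0,1)^2$ is $\int_\Sigma|Jq|$. Fix a translate $P$ of $\Z^2$ such that
\[
N:=\#q^{-1}(P)\le\int_\Sigma|Jq|,
\]
and let $\rho$ be its coarse signed area.

Put $H_s=\{h\ge s\}$ and $K_s=\{k\ge s\}$. By Sard's theorem, almost every $t\in[0,4)$ has the property that all the numbers in $t+2\Z$ are regular values of $h$ and $k$, and are not attained by $h$ or $k$ on $q^{-1}(P)$. Fix such a $t$ and let $s$ run over $t+4\Z$. Since $|h-k|\le1$,
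\[
K_{s+2}\subset\operatorname{int}H_s,\qquad H_{s+4}\subset\operatorname{int}K_{s+2}.
\]
The sets $H_s\setminus\operatorname{int}K_{s+2}$ are therefore disjoint compact subsurfaces, and only finitely many are nonempty. Proposition \ref{prop:sub}, applied once to their union, gives
\begin{equation}
\label{eq:slabs}
\Big|\sum_s\big(\rho(q,\partial H_s)-\rho(q,\partial K_{s+2})\big)\Big|\le300\,(2g+N).
\end{equation}

Now apply Proposition \ref{prop:rho}(ii), with $(c,e)=(p,q)$ on each circle of $\partial H_s$ and with $(c,e)=(q,q)$ on each circle of $\partial K_{s+2}$. By Stokes' formula,
\begin{align*}
\Big|\int_{H_s}Jp-\rho(q,\partial H_s)\Big|&\le90\,\ell(p|_{\partial H_s}),\\
\Big|\int_{K_{s+2}}Jq-\rho(q,\partial K_{s+2})\Big|&\le90\,\ell(q|_{\partial K_{s+2}}).
\end{align*}
Combining these with \eqref{eq:slabs}, we get
\begin{equation}
\label{eq:fixedt}
\begin{split}
\Big|\sum_s\Big(\int_{H_s}Jp-\int_{K_{s+2}}Jq\Big)\Big|\le{}&300\,(2g+N)\\
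&+90\sum_s\big(\ell(p|_{\partial H_s})+\ell(q|_{\partial K_{s+2}})\big).
\end{split}
\end{equation}

Finally, integrate \eqref{eq:fixedt} over $t\in[0,4)$. Since $\int_\Sigma Jp=0$, Fubini's theorem gives the first of the following identities, and the coarea formula gives the second:
\[
\int_\R\Big(\int_{H_s}Jp\Big)ds=\int_\Sigma h\,Jp,\qquad
\int_\R\ell(p|_{\partial H_s})\,ds=\int_\Sigma|dh\wedge dp| .
\]
The same identities hold for $k$ and $q$. This proves \eqref{eq:jac} for closed surfaces, with $C=2400$.
\end{proof}

The length of $q$ along the level sets of $h$ is the mixed term that obstructs the homotopy argument. It never appears above, because Proposition \ref{prop:rho}(ii) does not involve the length of $e$.

\subsection{Control results for functional currents}
For a Lipschitz signal on $X$, write $\TV(f)=\int_X|df|\,d\sigma$ for its total variation. If $X$ is a curve, we set $g=0$ and let $\Vol(\partial X)$ be the number of its endpoints.

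\begin{theo}
\label{th:main}
Let $d\in\{1,2\}$ and let $(X,f)$, $(Y,f')$ be compact functional shapes of dimension $d$ and genus $g$, possibly with boundary. Let $\eps>0$ and $\eta\ge0$, and let $\phi:X\to Y$ be an orientation-preserving diffeomorphism such that
\[
|\phi(x)-x|\le\eps,\qquad d_M\big(f'(\phi(x)),f(x)\big)\le\eta\qquad(x\in X).
\]
Put $\mathcal V=\Vol(X)+\Vol(Y)+g\eps^2$ and $\mathcal B=\Vol(\partial X)+\Vol(\partial Y)$.
\begin{enumerate}
\item[(a)] If $d_M(f(x),f(y))\le\mu(|x-y|)$ on $X$, where $\mu:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, then
\[
\|C_{(X,f)}-C_{(Y,f')}\|_{W'}\le\gamma\Big(\big(\eps+\mu(\eps)\big)\mathcal V+\eps\mathcal B+\eta\Vol(Y)\Big).
\]
\item[(b)] If $f$ and $f'$ are Lipschitz, then, whatever their Lipschitz constants,
\[
\|C_{(X,f)}-C_{(Y,f')}\|_{W'}\le\gamma\Big((\eps+\eta)\mathcal V+\eps\big(\mathcal B+\TV(f)+\TV(f')\big)\Big).
\]
\end{enumerate}
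The constant $\gamma$ depends only on $n$ and $\kappa$.
\end{theo}

\begin{proof}
Let $\|\omega\|_W\le1$ and write $\omega=\sum_I\omega_I\,dx_I$. It suffices to treat each of the $\binom nd$ terms separately. Let $\pi_I:E\to\R^d$ be the corresponding coordinate projection, and define on $\Sigma=X$
\[
p=\pi_I,\quad q=\pi_I\circ\phi,\quad a(x)=\omega_I(x,f(x)),\quad a'(x)=\omega_I\big(\phi(x),f'(\phi(x))\big).
\]
We must bound $\int_Xa\,Jp-\int_Xa'Jq$, where $Jp$ means $dp$ if $d=1$. We have $\int_X|Jp|\le\Vol(X)$ and $\int_X|Jq|\le\Vol(Y)$. By \eqref{eq:H}, $|a|,|a'|\le\kappa$ and $|a-a'|\le\kappa(\eps+\eta)$. If $d=2$, then $\ell(p|_{\partial X})+\ell(q|_{\partial X})\le\mathcal B$, and for Lipschitz functions $h,k$ on $X$,
\begin{equation}
\label{eq:change}
\int_X|dh\wedge dp|\le\int_X|dh|\,d\sigma,\qquad
\int_X|dk\wedge dq|\le\int_Y|d(k\circ\phi^{-1})|\,d\sigma .
\end{equation}
Indeed, $\pi_I$ is $1$-Lipschitz, and the second inequality is the first one written on $Y$.

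For (b), take $h=a$ and $k=a'$. By \eqref{eq:H}, the right sides in \eqref{eq:change} are at most $\kappa(\Vol(X)+\TV(f))$ and $\kappa(\Vol(Y)+\TV(f'))$. The result follows from Proposition \ref{prop:jac}, or from \eqref{eq:curve} if $d=1$, with $\beta=\kappa$ and $\delta=\kappa(\eps+\eta)$.

For (a), put $\Lambda=\kappa(1+\mu(\eps)/\eps)$. The assumptions on $\mu$ give $\mu(t)\le\mu(\eps)(1+t/\eps)$, so $|a(x)-a(y)|\le\Lambda|x-y|+\Lambda\eps$. The function
\[
\tilde a(y)=\min\Big(\kappa,\ \inf_{x\in X}\big(a(x)+\Lambda|x-y|\big)\Big),\qquad y\in E,
\]
is $\Lambda$-Lipschitz and satisfies $|\tilde a|\le\kappa$. On $X$ we have
\[
|a-\tilde a|\le\Lambda\eps,\qquad|a'-\tilde a\circ\phi|\le3\Lambda\eps+\kappa\eta .
\]
Replacing $a$ and $a'$ by $h=\tilde a|_X$ and $k=\tilde a\circ\phi$ thus produces an error of at most
\begin{equation}
\label{eq:err}
3\Lambda\eps\big(\Vol(X)+\Vol(Y)\big)+\kappa\eta\Vol(Y).
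\end{equation}
The right sides in \eqref{eq:change} are now at most $\Lambda\Vol(X)$ and $\Lambda\Vol(Y)$. We conclude as before, with $\beta=\kappa$ and $\delta=\Lambda\eps=\kappa(\eps+\mu(\eps))$.
\end{proof}

We return to the setting of \eqref{eq:CT}, where the signal is only measurable. The derivative of $\phi$ cannot then disappear completely (see section \ref{subsec:curves}). However, it is needed only to the extent that the signal differs from a regular one. Let $\tilde\xi(x)$ be the image of $\xi(x)$ under $d_x\phi$.

\begin{cor}
\label{cor:flow}
Let $(X,f)$ be any functional shape of dimension $d\in\{1,2\}$, and let $\phi,\psi$ be the flows of fields $u,v$ of any size. Put $\eps=\|u\|_{\chi^0}$ and $A=\Vol(X)+\Vol(\phi(X))$. Choose a compact $d$-dimensional submanifold $X_0\subset X$ of genus $g$, possibly empty or with boundary, and a signal $f_0$ on $X_0$ with $d_M(f_0(x),f_0(y))\le L|x-y|$. Set $r=\min(1,d_M(f,f_0))$ on $X_0$ and $r=1$ on $X\setminus X_0$. Then
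\begin{multline*}
\|C_{(X,f)}-C_{(\phi(X),\psi\circ f\circ\phi^{-1})}\|_{W'}\le\gamma\Big((1+L)(\eps A+g\eps^3)+A\|v\|_{\chi^0}\\
+\eps\Vol(\partial X_0)+\eps\Vol(\phi(\partial X_0))+\int_Xr\,|\tilde\xi-\xi|\,d\sigma\Big).
\end{multline*}
If $X_0$ is empty, this holds in every dimension, with $L=g=0$.
\end{cor}

\begin{proof}
By \eqref{eq:H}, removing $\psi$ costs at most $\kappa A\|v\|_{\chi^0}$. Let $\|\omega\|_W\le1$. For $y\in E$, put $b_x(y)=\omega_{(y,f(x))}-\omega_{(y,f_0(x))}$ if $x\in X_0$, and $b_x(y)=\omega_{(y,f(x))}$ if $x\in X\setminus X_0$. Then $|b_x|\le2\kappa r(x)$, and $b_x$ is $2\kappa$-Lipschitz. The number $(C_{(\phi(X),f\circ\phi^{-1})}-C_{(X,f)})(\omega)$ differs from its analogue for $(X_0,f_0)$ by
\[
\int_X\Big(b_x(\phi(x))(\tilde\xi-\xi)+\big(b_x(\phi(x))-b_x(x)\big)(\xi)\Big)d\sigma(x).
\]
This is at most $2\kappa\int_Xr|\tilde\xi-\xi|\,d\sigma+2\kappa\eps\Vol(X)$ in absolute value. If $X_0$ is nonempty, apply Theorem \ref{th:main}(a) to $(X_0,f_0)$, with $\mu(t)=Lt$ and $\eta=0$.
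\end{proof}

When $\|u\|_{\chi^1}$ is small, Gronwall's lemma gives $|\tilde\xi-\xi|\le\gamma\|u\|_{\chi^1}$ and $A\le3\Vol(X)$. The choice $X_0=\emptyset$ therefore recovers \eqref{eq:CT}. For a compact shape with a Lipschitz signal, the choice $(X_0,f_0)=(X,f)$ removes the last integral.

In higher dimensions a bound without derivatives survives below the scale of the geometry of $X$, by a classical projection argument. Recall that the \emph{reach} of $X$ is the largest $\tau$ such that every point at distance less than $\tau$ from $X$ has a unique nearest point in $X$.

\begin{prop}
\label{prop:reach}
If $X$ is closed and has reach $\tau\ge2\eps$, then Theorem \ref{th:main}(a) holds in every dimension $d$, with $\mathcal V=\Vol(X)+\Vol(Y)$ and $\mathcal B=0$.
\end{prop}

\begin{proof}
The reduction leading to \eqref{eq:err} is valid in any dimension. It remains to bound $\int_Y\tilde\omega-\int_X\tilde\omega$ for $\tilde\omega=\tilde a\,dx_I$, and by mollification we may assume that the $\Lambda$-Lipschitz function $\tilde a$ is smooth. At distance at most $\tau/2$ from $X$, the nearest point projection $\pi$ is smooth and $|d\pi|\le2$ \cite[Theorem 4.8]{Fed59}. The maps $x\mapsto\pi((1-t)x+t\phi(x))$ form a homotopy in $X$ from the identity to $\pi\circ\phi$, so $\int_X\tilde\omega=\int_Y\pi^*\tilde\omega$. The straight homotopy from the inclusion of $Y$ to $\pi|_Y$ sweeps a $(d+1)$-volume of at most $2^d\eps\Vol(Y)$, counted with multiplicity. Stokes' formula gives $|\int_Y\tilde\omega-\int_Y\pi^*\tilde\omega|\le2^d\Lambda\eps\Vol(Y)$.
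\end{proof}

\section{Optimality of the control: examples}
\label{sec:examples}

The geometric terms of Theorem \ref{th:main} are already needed for a constant signal $m_0\in M$. We assume that for some $\omega\in W$ the $C^1$ form $\omega_{(\cdot,m_0)}$ is not closed. Otherwise $C_{(X,m_0)}$ vanishes in $W'$ for every closed $X$. The assumption holds for Gaussian kernels whenever $n>d$.

\begin{theo}
\label{th:sharp}
Let $\eps>0$, $0<A\le1$ and $g\in\{0,1,2,\dots\}$. Let $\Theta$ be the supremum of $\|C_{(X,m_0)}-C_{(\phi(X),m_0)}\|_{W'}$ over all closed oriented $d$-dimensional submanifolds $X$, of genus at most $g$ if $d=2$, and all flows $\phi$ such that
\[
\|u\|_{\chi^0}\le\eps,\qquad\Vol(X)+\Vol(\phi(X))\le A .
\]
Then, up to positive factors that depend only on $W$ and $m_0$,
\[
\Theta\asymp
\begin{cases}
\min(\eps A,\ A^2)&\text{if }d=1,\\
\min(\eps A+g\eps^3,\ A^{3/2})&\text{if }d=2,\\
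A^{1+1/d}&\text{if }d\ge3.
\end{cases}
\]
For $d\ge3$ this remains true if $X$ is required to be diffeomorphic to a sphere.
\end{theo}

The proof takes up the next three subsections.

\subsection{Upper bounds and round spheres}
By the isoperimetric inequality of Federer and Fleming \cite{FF}, a closed oriented $X$ bounds an integral current of mass at most $C_n\Vol(X)^{1+1/d}$. Hence $\Theta\le\gamma A^{1+1/d}$. The other upper bounds are Theorem \ref{th:main}(a) with $\mu=0$.

For the lower bounds, move the origin, rotate the axes and multiply $\omega$ by a constant so that, on a ball $U$ around $0$ in $\R^{d+1}\times\{0\}$, the differential of $\omega_{(\cdot,m_0)}$ restricts to $w\,dx_1\wedge\dots\wedge dx_{d+1}$ with $1\le w\le2$. For smooth compact domains $D,D'\subset U$, Stokes' formula gives
\begin{equation}
\label{eq:lower}
\|C_{(\partial D,m_0)}-C_{(\partial D',m_0)}\|_{W'}\ge c\big(|D'\setminus D|-2|D\setminus D'|\big),
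\end{equation}
where $|\cdot|$ is Lebesgue measure in $\R^{d+1}$. Here and below, $c$ and $c_0$ are small positive constants that depend only on $W$ and $m_0$. We build all flows in $\R^{d+1}$. Their fields extend to $E$ and can be cut off far from the shapes without increasing $\|u\|_{\chi^0}$.

Let $D$ and $D'$ be the balls centred at $0$ with radii $R=c_0A^{1/d}$ and $R+\min(\eps,R)$. A radial field of norm at most $\eps$ carries $D$ to $D'$. So \eqref{eq:lower} gives
\begin{equation}
\label{eq:spheres}
\Theta\ge c\min(\eps A,A^{1+1/d}).
\end{equation}
This settles the case $d=1$. It also settles $d=2$ when $g<5$, since $\min(\eps^3,A^{3/2})\le\eps A$.

\subsection{Inflating a thin lattice}
For $0<\theta<\frac12$, let $I_\theta=\Z+[-\theta,\theta]$. Given $\theta<\frac14$, choose a smooth odd diffeomorphism $\lambda$ of $\R$ with $\lambda(t+1)=\lambda(t)+1$ and $\lambda(\theta)=\frac12-\theta$. It is increasing and fixes $\frac12\Z$, so it moves points by at most $\frac12$. It maps $I_\theta$ onto $I_{1/2-\theta}$. Let $\Phi$ act by $\lambda$ on each of the first three coordinates and trivially on the others. The maps $\Phi^t=(1-t)\Id+t\Phi$ are diffeomorphisms. Hence $\Phi$ is the flow of $u(t,\cdot)=(\Phi-\Id)\circ(\Phi^t)^{-1}$, and $\|u\|_{\chi^0}\le1$ for every $\theta$.

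Now let $d=2$, $g\ge5$ and $N=\lfloor(g/5)^{1/3}\rfloor$. Consider
\[
D_\theta=\{x\in[-\theta,N+\theta]^3:\text{at least two coordinates of $x$ lie in }I_\theta\}.
\]
This union of $3(N+1)^2$ square bars of width $2\theta$ is a regular neighbourhood of the cubic lattice graph in $[0,N]^3$. The genus of its boundary is the first Betti number of that graph:
\[
3N(N+1)^2-(N+1)^3+1=2N^3+3N^2\le g .
\]
Its image $\Phi(D_\theta)=D_{1/2-\theta}$ is a cube of side $N+1-2\theta$ from which $3N^2$ bars of width $2\theta$ have been removed. As $\theta\to0$, the volume and the boundary area of $D_\theta$ tend to $0$, while those of $\Phi(D_\theta)$ tend to $(N+1)^3$ and $6(N+1)^2$. For small $\theta$, the set $D=D_\theta$ therefore satisfies
\[
\Vol(\partial D)+\Vol(\partial\Phi(D))<28N^2,\qquad|D|<N^3/4,\qquad|\Phi(D)|>N^3 .
\]
Fix such a $\theta$ and round off the edges and corners of $D$. This keeps the genus, and it can be done by removing and adding pieces of arbitrarily small area and volume. Since $\Phi$ is Lipschitz, the three strict inequalities persist.

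Scale the whole configuration by $s=\min(\eps,c_0\sqrt A/N)$. It then lies in $U$ and satisfies the constraints of Theorem \ref{th:sharp}. Since $N^3\ge g/40$, inequality \eqref{eq:lower} gives
\[
\Theta\ge c\min(g\eps^3,A^{3/2}).
\]
Together with \eqref{eq:spheres}, this settles the case $d=2$.

\subsection{Spheres of dimension at least three}
For $d\ge3$, the same mechanism fits inside the graph of a function and so costs no topology. Fix a smooth convex body $Q\subset\R^d\times(-\infty,0]$ whose boundary contains $[-1,2]^d\times\{0\}$. Let $N$ be a positive multiple of $4$ and put $\Phi_N(x)=\Phi(Nx)/N$. This is a flow with $\|u\|_{\chi^0}\le1/N$. It leaves the coordinate $x_{d+1}$ unchanged, so we also regard it as a map of $\R^d$.

Because $\Phi_N$ acts monotonically on each coordinate, $\Phi_N(Q)$ meets every line parallel to an axis in an interval. The volume of its boundary is thus at most twice the sum of the volumes of its coordinate projections, which is bounded independently of $N$ and $\theta$. Moreover, $Q\setminus\Phi_N(Q)$ lies within $1/N$ of $\partial Q$, so its measure is $O(1/N)$.

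Choose smooth functions $\zeta,b:\R\to[0,1]$ as follows. The function $\zeta$ has compact support in $(0,1)$, equals $1$ on $[\frac14,\frac34]$ and has total variation $2$. The function $b$ is $1$-periodic, equals $1$ on $I_\theta$, vanishes outside $I_{2\theta}$ and has variation $2$ per period. The majority polynomial
\[
\Maj(y)=y_1y_2+y_1y_3+y_2y_3-2y_1y_2y_3
\]
maps $[0,1]^3$ into $[0,1]$. Set
\[
F(x)=\Maj\big(b(Nx_1),b(Nx_2),b(Nx_3)\big)\prod_{i=1}^d\zeta(x_i),\qquad\tilde F=F\circ\Phi_N^{-1}.
\]
Then $\tilde F$ has the same form as $F$, with $b$ replaced by $\tilde b=b\circ\lambda^{-1}$ and with cut-off factors that have the same properties as $\zeta$.

The mean of $b$ over a period is at most $4\theta$, and that of $\tilde b$ is at least $1-2\theta$. If $\nu$ is either of these means, then $\partial_1\Maj=y_2(1-y_3)+y_3(1-y_2)\ge0$ has mean $2\nu(1-\nu)\le8\theta$ along the corresponding function. The same holds for the other two partial derivatives. Fubini's theorem gives
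\[
\int|\nabla F|\le2d+48N\theta,\qquad\int|\nabla\tilde F|\le2d+48N\theta .
\]
On the other hand, $\int F\to0$ and $\liminf\int\tilde F\ge2^{-d}$ as $\theta\to0$.

Let $D=Q\cup\{(x,t):x\in[0,1]^d,\ 0\le t\le F(x)\}$. Its boundary is a smooth embedded sphere, obtained from $\partial Q$ by replacing a flat piece with a graph. The set $D'=\Phi_N(D)$ is built in the same way from $\Phi_N(Q)$ and $\tilde F$. If $N\theta\le1$, then $\Vol(\partial D)+\Vol(\partial D')$ is bounded by a constant that depends only on $Q$. Furthermore,
\[
|D'\setminus D|-2|D\setminus D'|\ge\int\tilde F-3\int F-O(1/N)\ge2^{-d-1}
\]
for all large $N$, provided that $\theta$ is then chosen small enough. Scale by $c_0A^{1/d}$, with $N$ so large that $c_0A^{1/d}/N\le\eps$. Then \eqref{eq:lower} gives $\Theta\ge cA^{1+1/d}$. This completes the proof of Theorem \ref{th:sharp}. \qed

\subsection{The roles of the signal and of the final volume}
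\label{subsec:curves}
Compared with \eqref{eq:CT}, Theorem \ref{th:main} uses some regularity of the signal and the volume of the deformed shape. Both are needed, even for curves. Take $E=\R^3$, $M=\R$, Gaussian kernels and the segment $X=[0,1]\times\{0\}^2$.

First, let $f(x)=b(Nx_1)$ and $\phi=\Phi_N$, so that $\phi(X)=X$ and $\|u\|_{\chi^0}\le1/N$. As $\theta\to0$, we have $f\to0$ and $f\circ\phi^{-1}\to1$ in $L^1(X)$. By \eqref{eq:H}, the distance between the two functional currents tends to $\|C_{(X,0)}-C_{(X,1)}\|_{W'}$, which is positive and independent of $N$. So displacement and volumes alone give no control that is uniform over all signals. Both signals have total variation $2N$, which shows that the variation term in Theorem \ref{th:main}(b) has the right order.

Second, take a constant signal and $\phi(x)=x+\eps\big(0,\cos(x_1/\eps^2),\sin(x_1/\eps^2)\big)$. This is the familiar thin helix, of length about $1/\eps$. For a $C^1$ one-form $\omega$, a first-order expansion around $X$ gives
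\[
\int_{\phi(X)}\omega-\int_X\omega\ \longrightarrow\ \frac12\int_0^1(\partial_2\omega_3-\partial_3\omega_2)(t,0,0)\,dt\qquad(\eps\to0).
\]
The limit is nonzero when $\omega$ is $dx_3$ times a Gaussian centred at $(0,1,0)$. Hence $\Vol(Y)$ cannot be dropped from $\mathcal V$.

\section{Conclusion and outlook}

For curves and surfaces with regular signals, the kernel distance between functional currents is controlled by how far points move, with no assumption on how tangent planes turn. For surfaces the only price beyond areas and boundary lengths is the term $g\eps^3$. It is harmless as long as there is on average an area $\eps^2$ per handle. Since $\min(g\eps^3,A^{3/2})\le g^{1/3}\eps A$, with equality when $A=g^{2/3}\eps^2$, our results also show that for closed surfaces with a constant signal, the best constant in front of $\eps A$ is of order $(1+g)^{1/3}$. In dimension three and higher, fixing the topology does not help, and a metric condition such as that of Proposition \ref{prop:reach} is required.

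We have not tried to optimize the numerical constants. Our proof also uses the full Lipschitz norm of the test form. We leave open whether the same bound holds for the flat norm, where only the form and its exterior derivative are bounded.

\appendix
\section{Surfaces with boundary}
\label{app}

We deduce the general case of Proposition \ref{prop:jac} from the closed case. Put $\mathcal L=\ell(p|_{\partial\Sigma})+\ell(q|_{\partial\Sigma})$. Since $|h-k|\le2\beta$, we may assume $\delta\le2\beta$. We enlarge $\Sigma$ to a closed surface in three steps. Each step keeps the maps Lipschitz, keeps the bounds $|p-q|\le\eps$ and $|h-k|\le\delta$, and leaves $\int h\,Jp$ and $\int k\,Jq$ unchanged.

\emph{Collars.} Attach $\partial\Sigma\times[0,1]$ along $\partial\Sigma\times\{0\}$. On it, set $p(x,s)=p(x)$ and $h(x,s)=(1-s)h(x)$, and likewise for $q$ and $k$. There $Jp=Jq=0$, and the integral of $|dh\wedge dp|+|dk\wedge dq|$ is at most $\beta\mathcal L$. On the new boundary $h=k=0$.

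\emph{Short circles.} Attach a disc to every boundary circle along which $q$ has length $l\le\eps$. Fix a point $x_0$ of the circle. In polar coordinates $(s,x)$ on the disc, set
\[
p(s,x)=(1-s)p(x_0)+sp(x),\qquad q(s,x)=(1-s)q(x_0)+sq(x),\qquad h=k=0 .
\]
On this disc $\int|Jq|\le l^2\le\eps l$. The resulting surface still has genus $g$, and it has at most $\mathcal L/\eps$ boundary circles.

\emph{Doubling.} Glue a second copy of this surface, with the opposite orientation, along the remaining circles. On the copy use the same $p$ and $q$, and put $h=k=0$.

We obtain a closed surface of genus at most $2g+\mathcal L/\eps$, on which the integral of $|Jq|$ is at most $2\int_\Sigma|Jq|+2\eps\mathcal L$. For this surface, the bracket in \eqref{eq:jac} is at most twice the sum of the first three terms for $\Sigma$, plus
\[
2\delta\eps\mathcal L+\eps\beta\mathcal L+\delta\eps\mathcal L\le7\eps\beta\mathcal L .
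\]
The closed case now gives \eqref{eq:jac} for $\Sigma$. \qed

\end{document}
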